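# Lower Bounds for Noise-Free Thresholds in Wavelet Shrinkage of the Log Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how high the thresholds must be to remove all the noise from the wavelet coefficients of a Gaussian log periodogram. Under the Wahba approximation, which makes the ordinates independent, Gao (1997) obtained $\frac{\pi}{\sqrt3}\sqrt{\log n}$ at coarse levels. We work with the time series itself, a bounded compactly supported orthonormal wavelet, and log spectra whose oscillation is at most a fixed $\Delta$. The coarse-level threshold needed in the worst case is

$$\frac{\pi}{\sqrt3}\sqrt{(1+\theta)\log n},$$

where, up to absolute constants,

$$\theta\asymp\sinh^2(\Delta/2)\ \text{ without a taper},\qquad \theta\asymp\min(\Delta,\Delta^2)\ \text{ with the best taper}.$$

Tapers here are fixed functions of bounded variation, and one time series gives the lower bound for all of them. Thus the constant $\pi/\sqrt3$ can fail at every positive $\Delta$, although Gao's fine-level thresholds remain valid. For bounded log spectra with smoothness $s\le1$ in $L^p$, and no taper, $\pi/\sqrt3$ is the correct constant at every $\Delta$ if and only if $sp\ge1$.

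**Key Words and Phrases:** Log Spectrum Estimation; Wavelet Shrinkage; Dynamic Range; Data Taper; Lower Bound.

## 1 Introduction

Let $X_0,\dots,X_{N-1}$ be a segment of a real stationary Gaussian series with mean zero and spectral density $h$, where $N=2n$ and $n=2^m$. Gao (1997) estimates $g=\log h$ by the following steps, in which we allow a data taper.

[1] At the frequencies $\omega_l=\pi l/n$, $0\le l<n$, compute
$$Z_l=N^{-1/2}\sum_{t=0}^{N-1}w_tX_te^{-it\omega_l},\qquad z_l=\log|Z_l|^2 .$$
A *taper* is a real function $w$ of bounded variation on $[0,1]$ with $\int w^2=1$. The weights $w_t$ are the values $w(t/N)$, rescaled so that $\sum w_t^2=N$. Gao uses $w\equiv1$.

[2] Compute the periodic wavelet coefficients $y_{j,k}$ of $(z_l)$, with $j=1$ the finest level. We assume an orthonormal basis whose scaling function and wavelet are bounded and compactly supported.

[3] Soft-threshold the coefficients at
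$$t_{j,n}=\beta\sqrt{\log n}\ \vee\ \alpha_j\log n,\qquad \alpha_j=\alpha2^{-j/4}.\tag{1}$$
Here $\alpha$ is any constant for which each $\alpha_j$ exceeds $A_j$, the largest absolute filter weight at level $j$. Gao's values correspond to $\alpha\approx1.53$.

[4] Transform back.

The thresholds are *noise-free* if, as $n\to\infty$,
$$P\{|y_{j,k}-Ey_{j,k}|>t_{j,n}\text{ for some }j,k\}\to0.\tag{2}$$
Properties of this kind underlie the near-optimality of wavelet shrinkage in many norms at once (Donoho, Johnstone, Kerkyacharian and Picard, 1995). Gao proposes the constant $\beta_0=\pi/\sqrt3$, and his proof gives (2) for every $\beta>\beta_0$. That proof uses the model of Wahba (1980), in which the $z_l$ are independent. Our question is how far the result extends to the series actually observed.

The closest earlier work is of four kinds.

- *Thresholds for spectra.* Moulin (1994) also assumes independent ordinates. Walden, Percival and McCoy (1998) adjust for the correlation created by multitapering, using a locally flat approximation to $h$. Neumann (1996) treats the actual series, without the logarithm, under cumulant conditions that make $h$ continuous.
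- *Justifications of independence.* Moulines and Soulier (1999) control log periodogram covariances for spectra that are smooth away from frequency zero. Golubev, Nussbaum and Zhou (2010) prove asymptotic equivalence with an independent model when $h$ is bounded away from zero and has Sobolev smoothness above $1/2$.
- *Failures of independence.* Ordinates near a pole or zero of $h$ stay correlated (Hurvich and Beltrão, 1993; Hurvich and Ray, 1995). Our examples have neither poles nor zeros.
- *Leakage and tapering.* Dahlhaus (1990) proves the advantage of tapers for spectra with strong peaks. Amrein and Künsch (2011) approximate the variance of tapered estimates, and Karnik, Romberg and Davenport (2022) bound that of multitaper estimates.

To our knowledge, the thresholds needed for (2) over a class of given dynamic range have not been determined.

Let $\mathcal G(\Delta)$ be the set of even, measurable, $2\pi$-periodic $g$ with $\sup g-\inf g\le\Delta$. For $0<s\le1$ and $1\le p<\infty$, let $\mathcal G(\Delta;s,p)$ be the subset on which $\|g(\cdot+\delta)-g\|_p=O(|\delta|^s)$. This is the Besov condition $B^s_{p,\infty}$ when $s<1$, and bounded variation when $s=p=1$.

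Define the *critical constant* $\beta(g,w)$ as the infimum of the $\beta>0$ for which (2) holds, and write $\beta(g)$ when $w\equiv1$. In the theorems, $0<\Delta<\infty$ is fixed and $c_0,C_0$ are positive absolute constants.

**Theorem 1** *Without a taper,*
$$1+c_0\sinh^2(\Delta/2)\ \le\ \sup_{g\in\mathcal G(\Delta)}\frac{\beta(g)^2}{\beta_0^2}\ \le\ 1+\sinh^2(\Delta/2).$$

So Gao's conclusion fails for some spectra that are arbitrarily close to white noise in the uniform norm. For large $\Delta$, the threshold must grow like the square root of the dynamic range $e^\Delta$. Any constant above $\beta_0\cosh(\Delta/2)$ is safe.

**Theorem 2** *If $sp\ge1$, then $\beta(g)=\beta_0$ for every $g\in\mathcal G(\Delta;s,p)$. If $\kappa=1-sp>0$, then*
$$1\vee\kappa\{1+c_0\sinh^2(\Delta/2)\}\ \le\ \sup_{g\in\mathcal G(\Delta;s,p)}\frac{\beta(g)^2}{\beta_0^2}\ \le\ 1\vee\kappa\{1+\sinh^2(\Delta/2)\}.$$

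The line $s=1/p$ is therefore the exact boundary. Below it, no single constant works at all dynamic ranges.

The standard remedy for high dynamic range is a taper. The last theorem measures what a taper can achieve.

**Theorem 3** *There is a $g\in\mathcal G(\Delta)$ such that, for every taper $w$,*
$$\beta(g,w)^2/\beta_0^2\ \ge\ 1+c_0\min(\Delta,\Delta^2).$$
*Conversely, there is a taper $w$, depending only on $\Delta$, such that for every $g\in\mathcal G(\Delta)$,*
$$\beta(g,w)^2/\beta_0^2\ \le\ 1+C_0\min(\Delta,\Delta^2).$$

Tapering thus reduces the growth of the threshold from $e^{\Delta/2}$ to $\sqrt\Delta$. No taper does better in order, even one chosen with knowledge of $g$.

Let $j_n$ be the level with $(\log n)^3\le2^{j_n}<2(\log n)^3$. At this level $t_{j,n}=\beta\sqrt{\log n}$ for large $n$. We prove each lower bound by showing that, for every smaller $\beta$,
$$P\{\max_k|y_{j_n,k}-Ey_{j_n,k}|>\beta\sqrt{\log n}\}\to1.\tag{3}$$
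The lower bounds therefore apply to all level-dependent thresholds, not only to those of the form (1). In the examples of Section 3 the threshold is passed at places where the true wavelet coefficient is zero, so the reconstruction has spurious features.

We have not optimized $c_0$ and $C_0$. We make no claim for $\beta$ exactly critical, for $\Delta$ growing with $n$, or for multitaper and prewhitened procedures.

## 2 The Choice of Thresholds

This section reduces the problem to a calculation of variances. The lemmas are proved in the Appendix. Constants $c,C$ may depend on the fixed quantities, such as $\Delta$, $w$ and the basis, but not on $n,j,k$.

Write $y_{j,k}=\sum_la_lz_l$. If $\varphi$ is the scaling function and $\psi$ the wavelet, the weights are $a_l=\int2^{-j/2}\psi(2^{-j}x-k)\varphi(x-l)\,dx$, wrapped modulo $n$. They occupy $O(2^j)$ cyclically consecutive indices, and each index is used by $O(1)$ coefficients per level. Moreover
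$$\sum a_l^2=1,\qquad\max|a_l|\le C2^{-j/2},\qquad\sum(a_{l+1}-a_l)^2\to0\quad(j\to\infty).\tag{4}$$
The last statement follows from Bessel's inequality and $\|\psi(\cdot+2^{-j})-\psi\|_2\to0$.

### 2.1 Departure from the Wahba Approximation

Put $R=e^\Delta$ and $\sigma^2=\pi^2/6$, so that $\beta_0^2=2\sigma^2$. Rescaling the series does not change $y_{j,k}$, so we may assume that
$$H(x)=2\pi h(\pi x/n)$$
takes values in $[1,R]$. Let $D(x)=N^{-1}\sum_tw_te^{2\pi itx/N}$, and define $Z_l$ for all $l$ modulo $N$. Then
$$\Sigma_{ll'}:=EZ_l\overline{Z_{l'}}=\int_0^NH(x)D(x-l)\overline{D(x-l')}\,dx,\qquad EZ_lZ_{l'}=\Sigma_{l,-l'}.\tag{5}$$

Let $|x|_N$ be the distance from $x$ to $N\mathbb Z$. We have $\int_0^N|D|^2=1$ and $|D|\le1$, and summation by parts gives $|D(x)|\le C/(1+|x|_N)$. Hence
$$1\le\Sigma_{ll}\le R,\qquad|\Sigma_{ll'}|\le C\mu(|l-l'|_N),\qquad\mu(u)=\frac{\log(2+u)}{1+u}.\tag{6}$$
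Let $\rho_{ll'}=\Sigma_{ll'}/\sqrt{\Sigma_{ll}\Sigma_{l'l'}}$, and let $B$ be the $N\times N$ matrix $(|\rho_{ll'}|^2)$. Matrix norms are operator norms.

The ordinates nearest to $0$ and $\pi$ can be discarded. Put $M=\lceil\sqrt{\log n}\rceil$, $\mathcal I=\{M,\dots,n-M\}$, and
$$\xi_{j,k}=\sum_{l\in\mathcal I}a_l(z_l-Ez_l),\qquad v_{j,k}=\operatorname{Var}\xi_{j,k}.$$
Up to an additive constant, each $z_l$ lies between $\log U^2$ and $\log(U^2+V^2)$, with $U,V$ independent standard normals. So $\operatorname{Var}z_l\le C$, and the Cauchy–Schwarz inequality gives
$$\max_{j,k}|y_{j,k}-Ey_{j,k}-\xi_{j,k}|=O_P(\sqrt M)=o_P(\sqrt{\log n}).\tag{7}$$

**Lemma 1** *Let $\operatorname{Li}_2(x)=\sum_{r\ge1}x^r/r^2$. Uniformly in $j,k$,*
$$v_{j,k}=\sum_{l,l'\in\mathcal I}a_la_{l'}\operatorname{Li}_2(|\rho_{ll'}|^2)+o(1).$$

The Wahba approximation keeps only the diagonal, where $\operatorname{Li}_2(1)=\sigma^2$. Since $x\le\operatorname{Li}_2(x)\le\sigma^2x$ on $[0,1]$,
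$$v_{j,k}\le\sigma^2\sum_{l,l'}|a_la_{l'}|\,|\rho_{ll'}|^2+o(1)\le\sigma^2\|B\|+o(1).\tag{8}$$

### 2.2 Normal Approximation

Call level $j$ *coarse* if $2^j\ge(\log n)^{3/2}$, and *fine* otherwise. For a set $\mathcal K_n$ of pairs $(j,k)$, let
$$p_n(\beta)=P\{\max_{\mathcal K_n}|y_{j,k}-Ey_{j,k}|>\beta\sqrt{\log n}\}.$$

**Lemma 2** *Let $g$ be bounded, let $w$ be a taper, and let $v>0$ and $0\le\kappa\le1$.*

*(i) With probability tending to one, $|y_{j,k}-Ey_{j,k}|\le\alpha_j\log n$ for all fine $j$ and all $k$.*

*(ii) Suppose $\mathcal K_n$ has at most $n^{\kappa+o(1)}$ members, all at coarse levels, and $v_{j,k}\le v+o(1)$ uniformly on $\mathcal K_n$. Then $p_n(\beta)\to0$ for $\beta>\sqrt{2\kappa v}$.*

*(iii) Suppose $\mathcal K_n$ has at least $n^{\kappa-o(1)}$ members, all at level $j_n$, and $v_{j,k}\ge v-o(1)$ uniformly on $\mathcal K_n$. Then $p_n(\beta)\to1$ for $0<\beta<\sqrt{2\kappa v}$.*

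Part (i) shows that Gao's correction for non-Gaussian tails survives the dependence. Only the Gaussian part of (1) is at risk. Parts (i) and (ii), together with (8), give
$$\beta(g,w)^2\le\beta_0^2\limsup_n\|B\|.\tag{9}$$

## 3 Examples

A *pattern* is a function $\chi:\mathbb R\to[1,R]$ that has period $W$, a power of two, and bounded variation over a period. Put $\hat w(x)=\int_0^1w(t)e^{2\pi itx}dt$. For integers $l,l'$ let
$$S_{ll'}=\int_{\mathbb R}\chi(x)\hat w(x-l)\overline{\hat w(x-l')}\,dx,\qquad r_{ll'}=\frac{S_{ll'}}{\sqrt{S_{ll}S_{l'l'}}},$$
and define
$$Q(\chi,w)=\frac1W\sum_{l=1}^W\sum_{l'\ne l}|r_{ll'}|^2.$$

One fixed spectrum can contain a given pattern at the resolution of every sample size. Let $\chi_1,\chi_2,\dots$ be finitely or countably many patterns, and let $0<\kappa\le1$. Choose disjoint intervals $J_{i,m}\subset(1,2)$, $m\ge1$, of lengths $\frac14i^{-2}m^{-2}2^{-(1-\kappa)m}$. On $[-\pi,\pi]$ set
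$$2\pi h(\omega)=\begin{cases}\chi_i(2^m|\omega|/\pi),&|\omega|\in J_{i,m},\\1,&\text{otherwise}.\end{cases}\tag{10}$$
Then $g=\log h$ belongs to $\mathcal G(\Delta)$.

**Lemma 3** *(a) For every bounded $g$ and every taper, (3) holds for $\beta<\beta_0$.*

*(b) For the spectrum (10), every taper and every $i$, (3) holds whenever*
$$\beta^2<\kappa\beta_0^2\{1+Q(\chi_i,w)/\sigma^2\}.$$
*The maximum in (3) may be restricted to indices at which the wavelet coefficient of $(g(\omega_l))$ is zero and $Ey_{j_n,k}=o(1)$ uniformly.*

*(c) If (10) uses one pattern and $\kappa<1$, then $g\in\mathcal G(\Delta;(1-\kappa)/p,p)$ for all $1\le p<\infty$.*

We use three kinds of pattern. The bounds below are proved in the Appendix.

*Example 1 (square wave).* Let $U$ be the power of two in $[R,2R)$, and let $W=4U$. Take $\chi=R$ on $[U,3U]+W\mathbb Z$ and $\chi=1$ elsewhere. Leakage from the high bands correlates about $R$ ordinates in each low band. For $w\equiv1$, and an absolute constant $c_1>0$,
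$$Q\ge c_1(R-1)^2/R.\tag{11}$$

*Example 2 (echo).* Take $\chi(x)=1+\frac{R-1}2\{1+\cos(\pi x/2)\}$. This is the spectrum of white noise with an echo delayed by a quarter of the record. For every taper,
$$Q\ge(1-e^{-\Delta})^2/512.\tag{12}$$

*Example 3 (comb).* For $R>320^2$, let $W$ be the largest power of two with $20W^216^W<\sqrt R$, so that $W\asymp\Delta$. Take $\chi=R$ on the teeth $[u,u+R^{-1/2}]+W\mathbb Z$ and $\chi=1$ elsewhere. For every taper there is a rational shift $u$ such that
$$1+Q\ge W/48.\tag{13}$$

## 4 Appendix

### 4.1 Proofs of the Theorems

**Proof of Theorem 1:** For $w\equiv1$ the functions $D(\cdot-l)$ are orthonormal in $L^2(0,N)$. By (5), the eigenvalues of $\Sigma$ lie in $[1,R]$. As in the usual proof of the Kantorovich inequality, $(RI-\Sigma)(\Sigma-I)\succeq0$ gives $(\Sigma^2)_{ll}\le(R+1)\Sigma_{ll}-R$. Therefore
$$\sum_{l'}B_{ll'}\Sigma_{l'l'}=\frac{(\Sigma^2)_{ll}}{\Sigma_{ll}}\le\Sigma_{ll}\max_{x>0}\frac{(R+1)x-R}{x^2}=\Sigma_{ll}\frac{(R+1)^2}{4R}.$$
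Schur's test, with the positive vector $(\Sigma_{ll})$, yields
$$\|B\|\le\frac{(R+1)^2}{4R}=1+\sinh^2(\Delta/2).\tag{14}$$
The upper bound follows from (9).

For the lower bound we verify (11). Let $\mathcal B=[U,3U]+W\mathbb Z$. Since $\hat w(x)=e^{i\pi x}\sin(\pi x)/(\pi x)$,
$$S_{ll'}=\delta_{ll'}+(R-1)\int_{\mathcal B}\frac{\sin^2\pi x}{\pi^2(x-l)(x-l')}\,dx.$$
Consider the $U+1$ integers in $[-U/2,U/2]$. For $l,l'$ among them the integrand is nonnegative, because $|x|\ge U$ on $\mathcal B$. Keeping only $[U,3U]$ gives
$$S_{ll'}\ge\frac{(R-1)U}{\pi^2(7U/2)^2}\ge\frac{R-1}{121U}.$$
Since $|x-l|\ge U/2$ on $\mathcal B$, we also have $S_{ll}\le1+4(R-1)/(\pi^2U)\le2$. Hence
$$Q\ge\frac{(U+1)U}{4U}\Big(\frac{R-1}{242U}\Big)^2.$$
This proves (11), because $U<2R$. Now apply Lemma 3(b) with $\kappa=1$, noting that $(R-1)^2/R=4\sinh^2(\Delta/2)$. ∎

**Proof of Theorem 2:** The lower bounds follow from (11) and the three parts of Lemma 3.

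For the upper bounds put $\kappa=(1-sp)_+$ and fix $\varepsilon>0$. Call $l$ *bad* if $q_l:=\sum_{l'\ne l}|\rho_{ll'}|^2>\varepsilon$. By orthonormality, subtracting a constant from $H$ does not change the off-diagonal entries in (5). Bessel's inequality then gives
$$\begin{aligned}q_l&\le\int_0^N(H(x)-\Sigma_{ll})^2|D(x-l)|^2dx\\&=\frac12\iint(H(x)-H(x'))^2|D(x-l)|^2|D(x'-l)|^2\,dx\,dx'.\end{aligned}$$
For $|u|\le R$ we have $u^2\le\varepsilon/2+C_\varepsilon|u|^p$. Also $|D|^2$ has mass $O(1/K)$ where $|x|_N>K$. So for a large fixed $K$,
$$q_l\le\frac\varepsilon2+C_\varepsilon\iint_{[l-K,l+K]^2}|H(x)-H(x')|^p\,dx\,dx'.$$
The sum of these double integrals over $l$ is at most
$$(2K+1)\int_{|u|\le2K}\int_0^N|H(x+u)-H(x)|^p\,dx\,du=O(n^{1-sp}),$$
since the exponential is Lipschitz on the range of $g$. Thus there are $O(n^\kappa)$ bad indices.

If a coefficient uses no bad index, then (8) and $|a_la_{l'}|\le(a_l^2+a_{l'}^2)/2$ give $v_{j,k}\le\sigma^2(1+\varepsilon)+o(1)$. There are $O(n^\kappa\log n)$ other coefficients, and their variances are bounded by (8) and (14). Apply Lemma 2(i) at the fine levels, and Lemma 2(ii) separately to the two groups at the coarse levels. We obtain
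$$\beta(g)^2/\beta_0^2\le(1+\varepsilon)\vee\kappa\{1+\sinh^2(\Delta/2)\}.$$
Let $\varepsilon\to0$. ∎

**Proof of Theorem 3:** For the lower bound, use (10) with $\kappa=1$. The patterns are the echo and, when $R>320^2$, the combs with all rational shifts. This $g$ does not depend on $w$. By Lemma 3(b), it suffices to prove (12), which handles bounded $\Delta$, and (13), which handles large $\Delta$.

*The echo.* Extend $w$ by zero, and put $\tau=(R-1)/2$ and $b_u(t)=w(t)w(t-u)$. Parseval's identity gives
$$S_{l,l+d}=(1+\tau)\hat b_0(d)+\frac\tau2\{i^l\hat b_{1/4}(d)+i^{-l}\hat b_{-1/4}(d)\}.$$
The sequences $1,i^l,i^{-l}$ are orthogonal over a period, and $S_{ll}\le R$. Writing $V(b)=\int_0^1b^2-(\int_0^1b)^2=\sum_{d\ne0}|\hat b(d)|^2$, we get
$$R^2Q\ge(1+\tau)^2V(w^2)+\tfrac14\tau^2V(b_{1/4}).$$

Suppose $V(w^2)<1/32$. By Chebyshev's inequality, $w^2<1/2$ on a subset of $[0,1]$ of measure at most $1/8$. Hence $b_{1/4}^2\ge1/4$ on a set of measure at least $1/2$. Since $b_{1/4}$ vanishes on $[0,1/4)$, Cauchy–Schwarz gives $V(b_{1/4})\ge\frac14\int b_{1/4}^2\ge1/32$.

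So one of the two variances is always at least $1/32$, and $R^2Q\ge\tau^2/128$. This is (12).

*The comb.* We first show that every taper passes substantial power from the teeth to half of the ordinates. Put $\eta=R^{-1/2}$ and
$$G(u)=\sum_{q\in\mathbb Z}\int_0^\eta|\hat w(qW+u+x)|^2dx.$$
This function is continuous, nonnegative and $W$-periodic, with mean $\eta/W$. The Fourier transform of $|\hat w|^2$ vanishes outside $(-1,1)$, so $G$ is a trigonometric polynomial of degree less than $W$ in $2\pi u/W$. Its coefficients are bounded by its mean, whence $G\le2\eta$.

Every coefficient of a polynomial of degree $d$ is at most $2^d$ times the geometric mean of its modulus on the unit circle (Mahler, 1960). Therefore
$$\frac\eta W\le4^W\exp\Big(\frac1W\int_0^W\log G\Big).$$
If $G\le10/R$ on half a period, the right side is at most $4^W(20\eta/R)^{1/2}$. That would give $\sqrt R\le20W^216^W$, contrary to the choice of $W$.

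The open set $\{G>10/R\}$ therefore fills more than half a period. By averaging over $u$, there is a $u$ with $G(u-l)>10/R$ for at least half of the residues $l$ modulo $W$. By openness, $u$ can be taken rational. Use this shift, and call these $l$ *good*. They satisfy $S_{ll}\ge RG(u-l)>10$.

Next we show that the good ordinates depend mainly on one random variable per tooth. In $L^2(\chi\,dx)$, the unit vectors $e_l=\hat w(\cdot-l)/\sqrt{S_{ll}}$ have inner products $r_{ll'}$. Let $\Pi$ be the orthogonal projection onto the functions that are constant on each tooth and zero elsewhere. The Poincaré inequality on each tooth gives
$$\|(I-\Pi)\hat w(\cdot-l)\|^2\le\int|\hat w|^2+R\frac{\eta^2}{\pi^2}\int|\hat w'|^2\le5,$$
because $\int|\hat w'|^2=4\pi^2\int t^2w^2\le4\pi^2$. Hence $\|\Pi e_l\|^2\ge1/2$ for good $l$.

Let $Y$ be the sum of the rank-one projections onto $e_l$, over good $l\in[1,KW]$. Let $\Pi_K$ be the part of $\Pi$ belonging to the teeth with $-K\le q\le2K$. Its rank is $3K+1$. Since $\hat w\in L^2$, we have $\|(\Pi-\Pi_K)e_l\|\to0$ uniformly over these $l$ as $K\to\infty$. By Cauchy–Schwarz for the trace,
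$$KW(1+Q)\ge\operatorname{tr}Y^2\ge\frac{(\operatorname{tr}\Pi_KY)^2}{3K+1}\ge\frac{(KW/4)^2(1-o(1))}{3K+1}.$$
Letting $K\to\infty$ proves (13).

*The upper bound.* For $\Delta\le1$, take $w\equiv1$ and use Theorem 1. For $\Delta>1$, let $d=\lceil\Delta\rceil\ge2$ and $w(t)=c_d\sin^d(\pi t)$. The normalization gives $c_d^2=4^d/\binom{2d}d\le2\sqrt d$.

Extended by zero, $w$ has a Lipschitz derivative of order $d-1$, and $\|w^{(d)}\|_1\le c_d(\pi d)^d$. The $d$-th differences of $(w(t/N))_{t\in\mathbb Z}$ have absolute sum at most $N^{1-d}\|w^{(d)}\|_1$. Sum by parts $d$ times and use $|1-e^{2\pi ix/N}|\ge4|x|_N/N$. For large $n$ and $|x|_N>3d$,
$$|D(x)|\le2c_d\Big(\frac{\pi d}{4|x|_N}\Big)^d\le2c_de^{-d}\Big(\frac{3d}{|x|_N}\Big)^2.$$

Write $D=D_1+D_2$, where $D_1$ is the restriction of $D$ to $|x|_N\le3d$. At each $x$, at most $6d+1$ of the values $D_1(x-l)$ are nonzero. Both $\sum_l|D_2(x-l)|$ and $\int_0^N|D_2|$ are at most $16c_d\,d\,e^{-d}$. For complex $b_l$, Cauchy–Schwarz therefore gives
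$$\int_0^NH(x)\Big|\sum_lb_lD(x-l)\Big|^2dx\le2(6d+1)\sum_l|b_l|^2\Sigma_{ll}+2R(16c_d\,d\,e^{-d})^2\sum_l|b_l|^2.$$
Since $R\le e^d$ and $\Sigma_{ll}\ge1$, it follows that $\|\rho\|$ is at most an absolute constant times $d$. Finally,
$$\|B\|\le\max_l\sum_{l'}|\rho_{ll'}|^2=\max_l(\rho^2)_{ll}\le\|\rho\|,$$
and (9) completes the proof. ∎

### 4.2 Proofs of the Lemmas

Regard each $Z_l$, $l\in\mathcal I$, as a vector in $\mathbb R^2$. Let $T=(T_{ll'})$ be their joint covariance matrix. The covariance matrix of the data is at most $RI$, so $\|T\|\le R\max w_t^2\le C$.

For $l,l'\in\mathcal I$ we have $|l+l'|_N\ge2M\vee|l-l'|$. Since $\mu$ is decreasing, (5) and (6) give, uniformly,
$$EZ_lZ_{l'}=o(1),\qquad\|T_{ll'}\|\le C\mu(|l-l'|).\tag{15}$$
The eigenvalues of $T_{ll}$ are $(\Sigma_{ll}\pm|EZ_l^2|)/2$. They lie in $[1/3,R]$ for large $n$.

**Proof of Lemma 1:** For a circular complex Gaussian pair with correlation $\rho$,
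$$\operatorname{Cov}(\log|Z|^2,\log|Z'|^2)=\operatorname{Li}_2(|\rho|^2).$$
This is known (Ephraim and Roberts, 2005). It follows from the Laguerre expansion $\log x=-\gamma-\sum_{r\ge1}L_r(x)/r$ and the relation $EL_r(|Z|^2)L_{r'}(|Z'|^2)=\delta_{rr'}|\rho|^{2r}$ for unit variances.

For a general Gaussian pair, this covariance is a continuous function of the $4\times4$ covariance matrix on the compact set where the diagonal blocks have eigenvalues in $[1/3,R]$. Indeed the laws vary weakly continuously, and the logarithms have bounded fourth moments. So (15) gives, uniformly,
$$\operatorname{Cov}(z_l,z_{l'})=\operatorname{Li}_2(|\rho_{ll'}|^2)+o(1).$$
For fixed $K$, the pairs with $|l-l'|\le K$ thus contribute a total error $o(1)$.

The function $\log|z|^2$ is even, so its Hermite expansion has no linear terms. The canonical correlations of $Z_l$ and $Z_{l'}$ are at most $C\mu(|l-l'|)$. Mehler's formula gives $|\operatorname{Cov}(z_l,z_{l'})|\le C\mu(|l-l'|)^2$, and the same bound holds for $\operatorname{Li}_2(|\rho_{ll'}|^2)$. The pairs with $|l-l'|>K$ therefore contribute at most
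$$\delta_K=C\sum_{u>K}\mu(u)^2$$
to either quadratic form. Let $n\to\infty$ and then $K\to\infty$. ∎

**Proof of Lemma 2:** By (7), we may work with $\xi_{j,k}$.

We use Theorem 1(i) of Chen, Dafnis and Paouris (2015): if centered jointly Gaussian vectors $Z_l$ satisfy $T\preceq\Lambda\operatorname{diag}(T_{ll})$, then for nonnegative measurable $F_l$,
$$E\prod_lF_l(Z_l)\le\prod_l\{EF_l(Z_l)^\Lambda\}^{1/\Lambda}.$$
In our setting the hypothesis holds with a constant $\Lambda$.

For a real function $f$ on $\mathbb R^2$, write $\bar f(Z)=f(Z)-Ef(Z)$. Let $\nu(f)$ be the supremum of $E\bar f(Z)^2e^{|\bar f(Z)|/8}$ over centered Gaussian $Z$ with covariance eigenvalues in $[1/3,R]$. Since $e^x\le1+x+x^2e^{|x|}/2$, the inequality above gives
$$\log E\exp\Big(\lambda\sum_{l\in\mathcal I}a_l\bar f(Z_l)\Big)\le\Lambda\nu(f)\lambda^2\quad\text{if }8\Lambda|\lambda|\max|a_l|\le1.\tag{16}$$
Apply Chernoff's bound and take a union over the fewer than $n$ coefficients. With probability at least $1-2/n$, for all $j,k$,
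$$\Big|\sum_{l\in\mathcal I}a_l\bar f(Z_l)\Big|\le C\sqrt{\nu(f)\log n}+C2^{-j/2}\log n.\tag{17}$$

Let $f_\varepsilon(z)=\log(\varepsilon^2+|z|^2)$. The Gaussian densities in question are bounded by $Ce^{-|z|^2/(2R)}$. Hence $\nu(f_0)<\infty$, and dominated convergence gives $\nu(f_\varepsilon-f_0)\to0$ as $\varepsilon\to0$.

*Part (i).* At fine levels, $\alpha_j\log n\ge\alpha(\log n)^{5/8}$. Also $C2^{-j/2}\le\alpha_j/2$ for $j$ at least some fixed $j_0$. So (17), with $f=f_0$, settles these levels.

For $j<j_0$, each $\xi_{j,k}$ uses a bounded number of consecutive ordinates. By (5), their complex covariance matrix dominates the one for $H\equiv1$. The latter converges to the Gram matrix of the corresponding functions $w(t)e^{-2\pi ilt}$, which is nonsingular and depends only on differences of indices. With (15), this bounds the joint density by $Ce^{-c|z|^2}$.

It follows that $Ee^{\pm\lambda\xi_{j,k}}\le C_\lambda$ whenever $0<\lambda<1/A_j$, because $|z|^{2b}$ is locally integrable in the plane for $b>-1$. Choose $A_j<1/\lambda<\alpha'<\alpha_j$. Then
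$$P\{|\xi_{j,k}|>\alpha'\log n\}\le Cn^{-\lambda\alpha'}=o(1/n),$$
and a union bound finishes (i).

*Part (ii).* Put $\xi^\varepsilon_{j,k}=\sum_{\mathcal I}a_l\bar f_\varepsilon(Z_l)$, and let $v^\varepsilon_{j,k}$ be its variance. By (16), the $v_{j,k}$ are bounded and $\operatorname{Var}(\xi_{j,k}-\xi_{j,k}^\varepsilon)\le2\Lambda\nu(f_\varepsilon-f_0)$. Given $\delta>0$, this and (17) let us fix $\varepsilon>0$ so that, with probability tending to one, at all coarse levels,
$$|v_{j,k}-v^\varepsilon_{j,k}|\le\delta,\qquad|\xi_{j,k}-\xi^\varepsilon_{j,k}|\le\delta\sqrt{\log n}.\tag{18}$$

We now need the following estimate, which is proved afterwards.

**Lemma 4** *Let $\zeta$ be a standard Gaussian vector. Let $F$ be a $C^2$ function with $EF(\zeta)=0$, $|\nabla F|\le K_1$ and $\|\nabla^2F\|\le K_2$. Then for all real $\lambda$,*
$$\big|\log Ee^{\lambda F(\zeta)}-\tfrac12\lambda^2\operatorname{Var}F(\zeta)\big|\le|\lambda|^3K_1^2K_2.$$

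Write $Z=T^{1/2}\zeta$. By (4), Lemma 4 applies to $\xi^\varepsilon_{j,k}$ with $K_1\le C_\varepsilon$ and $K_2\le C_\varepsilon2^{-j/2}$. So for each real $x$, uniformly over coarse levels,
$$\frac1{\log n}\log E\exp\big(x\sqrt{\log n}\,\xi^\varepsilon_{j,k}\big)=\tfrac12x^2v^\varepsilon_{j,k}+O\big((\log n)^{-1/4}\big).\tag{19}$$
Under the hypothesis of (ii), Chernoff's bound gives, for $b>0$,
$$P\{|\xi^\varepsilon_{j,k}|>b\sqrt{\log n}\}\le n^{-b^2/(2v+2\delta)+o(1)}.$$
Take $\sqrt{2\kappa v}<b<\beta$ and $\delta$ small. A union bound and (18) prove (ii).

*Part (iii).* Take $\beta<b<\sqrt{2\kappa v}$ and $\delta$ small. Consider any sequence of coefficients from $\mathcal K_n$, and pass to a subsequence on which $v^\varepsilon_{j,k}$ converges. The limit is at least $v-\delta$. By (19), the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) applies at speed $\log n$, with a Gaussian rate function. Hence, uniformly on $\mathcal K_n$,
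$$P\{\xi^\varepsilon_{j,k}>b\sqrt{\log n}\}\ge n^{-b^2/(2v-2\delta)-o(1)}.\tag{20}$$

It remains to decouple the coefficients. Their supports have length $O(\log^3n)$. Discard those that wrap around, and thin the rest so that their supports are at least $\log^{12}n$ apart. This leaves $n^{\kappa-o(1)}$ coefficients.

Restrict $T$ to the ordinates they use. Let $T'$ be its block diagonal part, with one block per coefficient. Bounding row sums by (15),
$$\|T-T'\|\le C\log^3n\sum_{r=1}^n\mu(r\log^{12}n)=O(\log^{-7}n).$$
Couple $Z=T^{1/2}\zeta$ with $Z'=T'^{1/2}\zeta$. We have $\|T^{1/2}-T'^{1/2}\|\le\|T-T'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1), so $\max_l|Z_l-Z_l'|=O_P(\log^{-3}n)$.

Since $f_\varepsilon$ is Lipschitz and $\sum|a_l|=O(\log^{3/2}n)$, replacing $Z$ by $Z'$ changes all the retained $\xi^\varepsilon_{j,k}$ by $o_P(1)$ simultaneously. The new variables are independent and have the same marginal laws. By (20), the probability that none exceeds $b\sqrt{\log n}$ is at most
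$$\exp\big(-n^{\kappa-b^2/(2v-2\delta)-o(1)}\big)\to0.$$
Together with (18), this proves (iii). ∎

**Proof of Lemma 3:** Consider a coefficient at level $j_n$ supported in $[2M,n-2M]$. In Lemma 1, drop the pairs with $|l-l'|>K$, at a cost of $\delta_K$. In the remaining pairs replace $a_la_{l'}$ by $a_l^2$, at a cost of $o(1)$ by (4). Since $\operatorname{Li}_2(x)\ge x$,
$$v_{j_n,k}\ge\sigma^2+\sum_la_l^2\sum_{0<|l'-l|\le K}|\rho_{ll'}|^2-\delta_K-o(1).\tag{21}$$
In particular $v_{j_n,k}\ge\sigma^2-o(1)$. There are $n^{1-o(1)}$ such coefficients, so Lemma 2(iii) proves (a).

For (b), fix $i$ and let $W$ be the period of $\chi_i$. When $n=2^m$, we have $H=\chi_i$ on the interval $J=(n/\pi)J_{i,m}$, whose length is of order $n^\kappa/m^2$. Let $\mathcal K_n$ consist of the $n^{\kappa-o(1)}$ coefficients at level $j_n$ that are supported in the middle half of $J$.

We have $D\to\hat w$ pointwise, $|D(x)|\le C/(1+|x|_N)$ and $|\hat w(x)|\le C/(1+|x|)$. Center the integral (5) at $l$ and use dominated convergence. This gives $\Sigma_{ll'}-S_{ll'}\to0$, and hence $\rho_{ll'}-r_{ll'}\to0$, uniformly for $|l-l'|\le K$ and $l$ within distance $K$ of the middle half of $J$.

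By (4), $\sum|a_{l+1}^2-a_l^2|\to0$. Each residue class modulo $W$ therefore receives mass $1/W+o(1)$ from the weights $a_l^2$. Letting $n\to\infty$ and then $K\to\infty$ in (21), we obtain
$$v_{j_n,k}\ge\sigma^2+Q(\chi_i,w)-o(1)$$
uniformly on $\mathcal K_n$. Lemma 2(iii) now gives (3).

To see that these coefficients carry no signal, note that each low-pass and decimation step halves a dyadic period, and the high-pass filter annihilates constants. So level $j_n$ annihilates $W$-periodic sequences for large $n$. This applies to $g(\omega_l)$ on the supports in question.

It also applies to $\log\Sigma^*_{ll}$, where $\Sigma^*$ is defined by (5) with $\chi_i$ in place of $H$. On these supports $\Sigma_{ll}-\Sigma^*_{ll}=O(1/|J|)$, and $EZ_l^2=O(n^{-1}\log n)$ by (6). The formula for the eigenvalues of $T_{ll}$ then gives
$$Ez_l=\log\Sigma^*_{ll}-\gamma+O(n^{-\kappa/2}),$$
where $\gamma$ is Euler's constant. Since $\sum|a_l|=O(\log^{3/2}n)$, we conclude that $Ey_{j_n,k}=o(1)$.

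For (c), write $g+\log2\pi=\sum_mg_m$, with $g_m$ supported on $\pm J_{1,m}$. Then $\|g_m\|_1\le C2^{-(1-\kappa)m}$, and $g_m$ has total variation at most $C2^{\kappa m}$. Hence
$$\|g(\cdot+\delta)-g\|_p^p\le C\sum_m\min\big(2^{-(1-\kappa)m},\,|\delta|2^{\kappa m}\big)\le C|\delta|^{1-\kappa}.\qquad∎$$

**Proof of Lemma 4:** The argument follows the idea of the second-order Poincaré inequality of Chatterjee (2009). Put $\mathcal Pu(x)=\int_0^1Eu(tx+\sqrt{1-t^2}\,\zeta)\,dt$. For $C^1$ functions $U,V$ with square-integrable gradients, the Gaussian covariance identity (see Bobkov, Götze and Houdré, 2001) states that
$$\operatorname{Cov}(U,V)=E\langle\nabla U,\mathcal P\nabla V\rangle.$$
Let $\Gamma=\langle\nabla F,\mathcal P\nabla F\rangle$. Then $E\Gamma=\operatorname{Var}F$ and $|\nabla\Gamma|\le2K_1K_2$. With $\Phi(\lambda)=Ee^{\lambda F}$, the identity gives
$$\Phi'(\lambda)=\lambda Ee^{\lambda F}\Gamma=\lambda\Phi(\lambda)\operatorname{Var}F+\lambda\operatorname{Cov}(e^{\lambda F},\Gamma).$$
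A second application gives $|\operatorname{Cov}(e^{\lambda F},\Gamma)|\le2|\lambda|K_1^2K_2\Phi(\lambda)$. Divide by $\Phi(\lambda)$ and integrate. ∎

## References

[1] Amrein, M. and Künsch, H. R. (2011). Approximate Variances for Tapered Spectral Estimates. *Signal Processing*, **91**. arXiv:1009.2698.

[2] Bhatia, R. (1997). *Matrix Analysis*. Springer, New York.

[3] Bobkov, S. G., Götze, F. and Houdré, C. (2001). On Gaussian and Bernoulli Covariance Representations. *Bernoulli*, **7**, 439–451.

[4] Chatterjee, S. (2009). Fluctuations of Eigenvalues and Second Order Poincaré Inequalities. *Probab. Theory Related Fields*, **143**, 1–40.

[5] Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and Reverse Hölder Inequalities for Gaussian Random Vectors. *Adv. Math.*, **280**, 643–689.

[6] Dahlhaus, R. (1990). Nonparametric High Resolution Spectral Estimation. *Probab. Theory Related Fields*, **85**, 147–180.

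[7] Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer, New York.

[8] Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet Shrinkage: Asymptopia? *J. Roy. Statist. Soc. B*, **57**, 301–369.

[9] Ephraim, Y. and Roberts, W. J. J. (2005). On Second-Order Statistics of Log-Periodogram with Correlated Components. *IEEE Signal Processing Letters*, **12**, 625–628.

[10] Gao, H.-Y. (1997). Choice of Thresholds for Wavelet Shrinkage Estimate of the Spectrum. *J. Time Series Analysis*, **18**, 231–251.

[11] Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic Equivalence of Spectral Density Estimation and Gaussian White Noise. *Ann. Statist.*, **38**, 181–214.

[12] Hurvich, C. M. and Beltrão, K. I. (1993). Asymptotics for the Low-Frequency Ordinates of the Periodogram of a Long-Memory Time Series. *J. Time Series Analysis*, **14**, 455–472.

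[13] Hurvich, C. M. and Ray, B. K. (1995). Estimation of the Memory Parameter for Nonstationary or Noninvertible Fractionally Integrated Processes. *J. Time Series Analysis*, **16**, 17–41.

[14] Karnik, S., Romberg, J. and Davenport, M. A. (2022). Thomson's Multitaper Method Revisited. *IEEE Trans. Inform. Theory*, **68**. arXiv:2103.11586.

[15] Mahler, K. (1960). An Application of Jensen's Formula to Polynomials. *Mathematika*, **7**, 98–100.

[16] Moulin, P. (1994). Wavelet Thresholding Techniques for Power Spectrum Estimation. *IEEE Trans. Signal Processing*, **42**, 3126–3136.

[17] Moulines, E. and Soulier, P. (1999). Broadband Log-Periodogram Regression of Time Series with Long-Range Dependence. *Ann. Statist.*, **27**, 1415–1439.

[18] Neumann, M. H. (1996). Spectral Density Estimation via Nonlinear Wavelet Methods for Stationary Non-Gaussian Time Series. *J. Time Series Analysis*, **17**, 601–633.

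[19] Wahba, G. (1980). Automatic Smoothing of the Log Periodogram. *J. Amer. Statist. Assoc.*, **75**, 122–132.

[20] Walden, A. T., Percival, D. B. and McCoy, E. J. (1998). Spectrum Estimation by Wavelet Thresholding of Multitaper Estimators. *IEEE Trans. Signal Processing*, **46**, 3153–3165.
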